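# A Short Proof That RNNs Efficiently Represent Bounded Pushdown Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Chan, and Cotterell (2024) show that recurrent neural networks (RNNs) can represent a broad class of bounded-stack language models with a number of neurons logarithmic in the number of stacks. Their proof lays out several copies of the stack and verifies, case by case, that one copy is updated correctly while the others stay empty. We show that this bookkeeping is unnecessary. Each bit of the next stack is a sum of $K$ threshold terms, and taking these terms as the neurons proves the theorem, with the same hypotheses, activation function, and size. The argument also gives smaller networks in several settings, including a bound that does not depend on $K$.

## 1 Introduction

A neural language model (LM) has a hidden state of fixed size. It therefore matters both which distributions the model can express and how many neurons it needs to express them. Formal language theory makes both questions precise.

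For RNNs, these questions are classical. Minsky (1954) simulated finite-state automata with threshold networks, and Indyk (1995) showed that, over a fixed alphabet, the worst-case cost is of the order of the square root of the number of states. Structured automata can be far cheaper. Hewitt et al. (2020) achieved logarithmic size for bounded Dyck languages. Svete et al. (2024, Thm. 4.1) extended this to exact string probabilities and to a class of **bounded pushdown automata** (BPDAs) in which each input symbol selects one of $K$ affine stack updates and then overwrites some stack slots.

Their proof treats selecting and overwriting as two mechanisms. It also carries a structural invariant of the hidden state through the induction. How much of this does the theorem need?

We show that it needs neither. A threshold unit that receives a bit can be made to output $0$, that bit, or $1$, just by changing its offset. This one fact covers both selecting and overwriting, and it expresses each bit of the next stack as a sum of $K$ threshold terms. The network stores the terms and only ever reads their sum. The complete proof is in §4 and relies on no earlier result. App. A credits the ideas it draws on.

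## 2 Preliminaries

Let $\Sigma$ be an alphabet, $\overline\Sigma=\Sigma\cup\{\text{EOS}\}$, and $[n]=\{1,\dots,n\}$. A **language model** is a distribution over $\Sigma^*$. We specify it by next-symbol distributions over $\overline\Sigma$:

$$p(\boldsymbol y)=p(\text{EOS}\mid \boldsymbol y)\prod_{t=1}^{|\boldsymbol y|}p(y_t\mid \boldsymbol y_{<t}).\tag{1}$$

Two LMs are **weakly equivalent** if they agree on every string.

### 2.1 Recurrent Neural Language Models

**Definition 2.1.** An **Elman RNN** (Elman, 1990) of **size** $D$ starts in a state $\mathbf h_0\in\mathbb R^D$ and computes

$$\mathbf h_t=\sigma\big(\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf r(y_t)+\mathbf b\big),$$

where $\mathbf r$ embeds the symbols and $\sigma$ acts entrywise. With an output matrix and an output bias, it defines an **RNN LM**, whose next-symbol distribution after $t$ symbols is the softmax of that affine function of $\mathbf h_t$.

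If $\mathbf r$ is the one-hot encoding, $\mathbf V\mathbf r(y)$ can be any function of $y$. So a recurrence is an Elman recurrence whenever the argument of $\sigma$ is *an affine function of the state plus a function of the input symbol*.

Unless stated otherwise, $\sigma$ is the Heaviside function $\mathrm H(x)=\mathbb 1\{x>0\}$, as in Svete et al. (2024).

## 3 Bounded Pushdown Automata

The definitions in this section are due to Svete et al. (2024).

**Definition 3.1.** A probabilistic **BPDA** is a tuple $\mathcal P=(\Sigma,\Gamma,m,\mu,\lambda,\rho)$. Its configurations are the stacks $\boldsymbol\gamma\in\Gamma^{\le m}$, and $\lambda$ is the distribution of the initial stack. From $\boldsymbol\gamma$, it halts with probability $\rho(\boldsymbol\gamma)$, or emits $y$ and moves to $\boldsymbol\gamma'$ with probability $\mu(\boldsymbol\gamma,y,\boldsymbol\gamma')$. It is **deterministic** if $\lambda$ is concentrated on one stack $\boldsymbol\gamma_0$ and each pair $(\boldsymbol\gamma,y)$ has at most one successor of positive probability, written $\phi(\boldsymbol\gamma,y)$.

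For a deterministic BPDA, put $p(y\mid\boldsymbol\gamma)=\sum_{\boldsymbol\gamma'}\mu(\boldsymbol\gamma,y,\boldsymbol\gamma')$ and $p(\text{EOS}\mid\boldsymbol\gamma)=\rho(\boldsymbol\gamma)$. A string determines the run $\boldsymbol\gamma_t=\phi(\boldsymbol\gamma_{t-1},y_t)$. Its probability is given by (1), with $p(\cdot\mid\boldsymbol y_{\le t})=p(\cdot\mid\boldsymbol\gamma_t)$.

### 3.1 Efficiently Representable BPDAs

**Stacks as vectors.** View a stack as $m$ slots, numbered from the top, with a placeholder $\iota$ in the unused slots at the bottom. Set

$$G=\lceil\log_2(|\Gamma|+1)\rceil,\qquad N=mG.$$

Number $\iota$ by $0$ and the symbols of $\Gamma$ by $1,\dots,|\Gamma|$. Writing the number in each slot with $G$ bits gives the **stack vector** $\chi(\boldsymbol\gamma)\in\{0,1\}^N$.

**Definition 3.2.** A BPDA is **$C$-efficiently representable** if some RNN LM of size at most $CmG$ is weakly equivalent to it.

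**Definition 3.3.** Let $f\colon\Gamma^{\le m}\to\Gamma^{\le m}$ and $\zeta,\alpha\colon\Gamma^{\le m}\times\Sigma\to\Gamma^{\le m}$.

- $f$ is **stack-affine** if there are $\mathbf M$ and $\mathbf v$ with $\chi(f(\boldsymbol\gamma))=\mathbf M\chi(\boldsymbol\gamma)+\mathbf v$ for all $\boldsymbol\gamma$.
- $\zeta$ is **$K$-varied** if $\Sigma$ splits into classes $\Sigma_1,\dots,\Sigma_K$ such that $\zeta(\cdot,y)$ is the same map $\zeta_k$ for all $y\in\Sigma_k$.
- $\alpha$ is **$\Sigma$-determined** if, for some $s\colon\Sigma\to\Gamma$, the map $\alpha(\cdot,y)$ keeps each slot, sets it to $s(y)$, or sets it to $\iota$, with the choice depending only on $y$ and the position of the slot.

**Definition 3.4.** A deterministic BPDA is **representation-compatible** if there are $\mathbf E$ and $\mathbf u$ with $p(\cdot\mid\boldsymbol\gamma)=\mathrm{softmax}(\mathbf E\chi(\boldsymbol\gamma)+\mathbf u)$ for all $\boldsymbol\gamma$.

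Softmax values are positive, so for such a BPDA $\phi$ is defined everywhere.

**Two points of notation.** The original version of Def. 3.4 has $\log p$ on the left. No distribution satisfies that equation, and $p$ is intended. The original version of Def. 3.2 equates $mG$ with $\lceil m\log_2(|\Gamma|+1)\rceil$, which can be smaller. The original proof gives the bound with $mG$, and the theorem is false with the smaller quantity (App. B.2).

## 4 Efficiently Representing BPDAs

We can now state and prove the main theorem.

**Theorem 4.1** (Svete et al., 2024, Thm. 4.1). *Let $\mathcal P$ be a deterministic, representation-compatible BPDA with*

$$\phi(\boldsymbol\gamma,y)=\alpha(\zeta(\boldsymbol\gamma,y),y),$$

*where $\alpha$ is $\Sigma$-determined, $\zeta$ is $K$-varied, and every $\zeta_k$ is stack-affine. Then $\mathcal P$ is $K$-efficiently representable.*

*Proof.* Write $\mathbf x=\chi(\boldsymbol\gamma)$ and $\mathbf x'=\chi(\phi(\boldsymbol\gamma,y))$. By stack-affinity, bit $i$ of $\chi(\zeta_k(\boldsymbol\gamma))$ equals $a_{ki}(\mathbf x)$ for an affine function $a_{ki}\colon\mathbb R^N\to\mathbb R$.

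**Step 1: Each new bit is a sum of $K$ thresholds.** Fix $i\in[N]$ and $y\in\Sigma_\ell$. Since $\alpha(\cdot,y)$ either keeps bit $i$ or overwrites it with a constant, $x'_i$, as a function of $\boldsymbol\gamma$, is one of $0$, $a_{\ell i}(\mathbf x)$, and $1$. Every bit $a$ satisfies

$$\mathrm H(a-1)=0,\qquad \mathrm H(a)=a,\qquad \mathrm H(a+1)=1.\tag{2}$$

So we can choose offsets $z_{ki}(y)\in\{-1,0,1\}$, independent of $\boldsymbol\gamma$, that make term $\ell$ of the following sum equal to $x'_i$ and all other terms $0$:

$$x'_i=\sum_{k=1}^K \mathrm H\big(a_{ki}(\mathbf x)+z_{ki}(y)\big).\tag{3}$$

**Step 2: The terms are the neurons.** Take $KN=KmG$ neurons $h_{ki}$. Let $\mathbf S$ be the linear map $(\mathbf S\mathbf h)_i=\sum_k h_{ki}$, and update the state by

$$h'_{ki}=\mathrm H\big(a_{ki}(\mathbf S\mathbf h)+z_{ki}(y)\big).\tag{4}$$

This is an Elman recurrence because $a_{ki}\circ\mathbf S$ is affine. Start with $h_{1i}=\chi(\boldsymbol\gamma_0)_i$ and all other neurons $0$, so that $\mathbf S\mathbf h_0=\chi(\boldsymbol\gamma_0)$. By (3), $\mathbf S\mathbf h=\mathbf x$ implies $\mathbf S\mathbf h'=\mathbf x'$. Hence $\mathbf S\mathbf h_t=\chi(\boldsymbol\gamma_t)$ on every string and at every step.

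With output matrix $\mathbf E\mathbf S$ and output bias $\mathbf u$, the RNN therefore has the next-symbol distributions of $\mathcal P$. By (1), the two LMs are weakly equivalent. ∎

### 4.1 Smaller Networks from the Same Argument

Step 2 uses only the shape of (3), so any other identity of that shape also gives a network.

**Proposition 4.2.** *Let $\mathcal P$ satisfy the hypotheses of Thm. 4.1. Let $K_i\le K$ be the number of distinct non-constant functions $\boldsymbol\gamma\mapsto x'_i$ that occur as $y$ ranges over $\Sigma$. Then $\mathcal P$ is weakly equivalent to each of the following:*

1. *a Heaviside RNN LM of size $\sum_{i=1}^N\max(1,K_i)$;*
2. *a ReLU RNN LM of size $(K+1)N$;*
3. *a Heaviside RNN LM of size $(2N+1)N$, whatever the value of $K$.*

*Proof intuition.* For (1), drop the redundant terms of the sum. For (2), give the constant $1$ a term of its own. For (3), expand over the bits of $\mathbf x$ instead of the classes of symbols. The proofs are in App. B.1.

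**Pushing and popping.** Suppose each input symbol either pushes a stack symbol, dropping the bottom one on overflow, or pops, leaving an empty stack unchanged. These are the bounded Dyck dynamics. Thm. 4.1 applies with $K=2$: $\zeta_1$ pushes a fixed symbol, which $\alpha$ then overwrites, and $\zeta_2$ pops. The top slot is constant under each push, and the bottom slot is constant under each pop. For $m\ge2$, Prop. 4.2(1) thus lowers the size from $2mG$ to at most $(2m-2)G$. An $n$-gram LM only pushes, so $K=1$ and the size is $(n-1)G$. Both statements assume representation compatibility.

## 5 Discussion

**What the proof removes.** The only earlier proof of Thm. 4.1 that we know of is the original one (Svete et al., 2024, App. C.1). It has three ingredients that are absent here.

- *The single-copy invariance.* The original induction maintains that at most one block of the state is non-zero and that this block holds the stack. But the recurrence and the output both factor through $\mathbf S$, so it is irrelevant how the stack is spread over the neurons. The linear equation $\mathbf S\mathbf h=\chi(\boldsymbol\gamma)$ is the entire induction hypothesis.
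- *Separate treatments of selecting and overwriting.* The original induction step has four cases, three for the selected block and one for the others. Here the scalar fact (2) is used once, before any network is defined, and the induction step is a substitution.
- *The block parameters.* No block matrix or piecewise embedding has to be written down and multiplied out. It is enough that a composition of affine maps is affine.

**What stays the same.** Writing (4) in matrix form recovers the original network. For Thm. 4.1, the contribution is a shorter derivation of that network and of its correctness.

**The role of $K$.** The proof treats each bit separately and never needs a whole copy of the stack. This is what makes Prop. 4.2 possible. In particular, every BPDA covered by the theorem is $\min(K,\,2mG+1)$-efficiently representable.

## 6 Conclusion

The efficient representation of BPDAs by RNNs follows from one identity: each bit of the next stack is a sum of $K$ thresholds in which the input symbol affects only the offsets. An Elman RNN stores the terms of these sums and adds them up at the next step.

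## Limitations

Like the original theorem, our results give sufficient conditions only, require representation compatibility, and say nothing about learning. Size counts neurons, and the input and output matrices still grow with $|\Sigma|$. We do not claim that the bounds in Prop. 4.2 are optimal.

## Ethics Statement

This work is purely mathematical, and we foresee no ethical concerns.

## References

Jeffrey L. Elman. 1990. Finding structure in time. *Cognitive Science*, 14(2):179–211.

Jakob N. Foerster, Justin Gilmer, Jascha Sohl-Dickstein, Jan Chorowski, and David Sussillo. 2017. Input switched affine networks: An RNN architecture designed for interpretability. In *ICML*. arXiv:1611.09434.

Mark W. Goudreau, C. Lee Giles, Srimat T. Chakradhar, and D. Chen. 1994. First-order versus second-order single-layer recurrent neural networks. *IEEE Transactions on Neural Networks*, 5(3):511–513.

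John Hewitt, Michael Hahn, Surya Ganguli, Percy Liang, and Christopher D. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. In *EMNLP*. arXiv:2010.07515.

Clemens Hutter, Recep Gül, and Helmut Bölcskei. 2021. Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556.

Piotr Indyk. 1995. Optimal simulation of automata by neural nets. In *STACS*.

Marvin L. Minsky. 1954. *Neural Nets and the Brain Model Problem*. Ph.D. thesis, Princeton University.

Anej Svete, Robin Shing Moon Chan, and Ryan Cotterell. 2024. On efficiently representing regular languages as RNNs. In *Findings of ACL*. arXiv:2402.15814.

Anej Svete and Ryan Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. In *EMNLP*. arXiv:2310.05161.

## A Related Work

An Elman RNN cannot choose its recurrence matrix according to the input. The classical remedy is to compute several candidate successors and let the input silence the wrong ones. This idea underlies Minsky's (1954) construction, its probabilistic version (Svete and Cotterell, 2023), and the state splitting of Goudreau et al. (1994). Models in which the input does choose an affine update are studied by Foerster et al. (2017). The stack vectors in Thm. 4.1 evolve according to such a model.

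Hewitt et al. (2020, §5.2) apply the classical remedy to stacks. They keep a push copy and a pop copy, read from both, and mask one. Svete et al. (2024) pass to $K$ copies, and the offsets $-1,0,1$ already appear in their input matrix.

Step 2 absorbs a linear map that follows the activation into the next step of the recurrence. This is a standard device; see Hutter et al. (2021, Lemma A.1) for ReLU networks. Our contribution is the observation that this device reduces Thm. 4.1 to the bitwise identity (3), together with the consequences in Prop. 4.2.

## B Proofs

Nothing in this appendix is needed for Thm. 4.1. Both subsections use the following fact.

**Fact B.1.** *Every unit vector of $\mathbb R^N$ is a difference of two stack vectors.*

*Proof.* Consider the bit of value $2^b$ in slot $j$. Since $2^b\le 2^{G-1}\le|\Gamma|$, some stack symbol has number $2^b$. Take a stack of height $j$ with that symbol at the bottom. Removing the bottom symbol changes exactly this bit, from $1$ to $0$. ∎

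### B.1 Proof of Proposition 4.2

Let $\sigma$ be $\mathrm H$ or $\mathrm{ReLU}$. Suppose that, for each $i$ and all $\boldsymbol\gamma$ and $y$,

$$x'_i=\sum_{d=1}^{D_i}c_{di}\,\sigma\big(f_{di}(\mathbf x)+z_{di}(y)\big),\tag{5}$$

where $D_i\ge1$, the $f_{di}$ are affine, $c_{di}\in\{-1,1\}$, and $c_{1i}=1$. Put $(\mathbf S\mathbf h)_i=\sum_d c_{di}h_{di}$ and $h'_{di}=\sigma(f_{di}(\mathbf S\mathbf h)+z_{di}(y))$. Step 2 then applies unchanged and gives a weakly equivalent RNN LM of size $\sum_iD_i$. It remains to give an identity of the form (5) for each part.

**Part 1.** Each of the $K_i$ non-constant functions equals $a_{ki}\circ\chi$ for some $k$. Keep one such term of (3) for each function, or the first term if $K_i=0$. For each $y$, fact (2) lets one retained term produce $x'_i$ while the others produce $0$.

**Part 2.** For given $i$ and $y$, at most one offset in (3) equals $1$. If one does, change it to $-1$ and set $w_i(y)=1$. Otherwise set $w_i(y)=0$. Adding the term $\mathrm H(w_i(y))$ restores the identity, now with $K+1$ terms. All arguments lie in $\{-1,0,1\}$, where $\mathrm H$ and $\mathrm{ReLU}$ agree.

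**Part 3.** By Step 1, each $x'_i$ is an affine function of $\mathbf x$ for fixed $y$. Write $\mathbf x'=\mathbf M^y\mathbf x+\mathbf v^y$. The empty stack has vector $\mathbf 0$, so $\mathbf v^y\in\{0,1\}^N$. By Fact B.1, each column of $\mathbf M^y$ is a difference of two stack vectors, so $M^y_{ij}\in\{-1,0,1\}$.

For a bit $x$ and $c\in\{-1,0,1\}$, we have $cx=\mathrm H(x+c-1)-\mathrm H(x-c-1)$. Therefore

$$x'_i=\mathrm H(v^y_i)+\sum_{j=1}^N\Big[\mathrm H\big(x_j+M^y_{ij}-1\big)-\mathrm H\big(x_j-M^y_{ij}-1\big)\Big].$$

This has the form (5) with $2N+1$ terms. ∎

### B.2 On the Rounding in the Size Bound

We show that Thm. 4.1 fails if $mG$ is replaced by $\lceil m\log_2(|\Gamma|+1)\rceil$.

Let $\Gamma=\{a,b\}$ and $m=3$. Then $mG=6$, while $\lceil3\log_23\rceil=5$. Let $\Sigma=[6]$ and start from the empty stack. Symbol $1$ pushes $a$ and the other symbols push $b$, so $K=1$ and every stack is reachable. Give symbol $i$ the logit $x_i$ and EOS the logit $0$. The halting probability is bounded away from zero, so this BPDA defines an LM.

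An LM with full support determines its next-symbol distributions, as ratios of prefix and string probabilities. So any weakly equivalent RNN LM $q$ satisfies

$$\chi(\boldsymbol\gamma_t)_i=\log\frac{q(i\mid\boldsymbol y_{\le t})}{q(\text{EOS}\mid\boldsymbol y_{\le t})}.$$

The right-hand side is a difference of two logits and hence a fixed affine function of $\mathbf h_t$. Thus an affine image of $\mathbb R^D$ contains every stack vector. By Fact B.1, $D\ge6$. ∎
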